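# Representation Costs of Linear Neural Networks: Optimal Approximation of $l_p$ and $l_{p,q}$ Quasi-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a linear network induces a regularizer on the linear predictor. Dai, Karzand and Srebro showed that, without shared weights, this regularizer can be an $l_p$ or $l_{p,q}$ quasi-norm only if $2/p$ and $2/q$ are integers. They constructed such networks when, in addition, $2/q\le 2/p+1$. We determine how closely networks of arbitrary depth, width and connectivity can approximate the remaining quasi-norms. For $l_p$ we find the optimal distortion exactly, for every $p$ and every dimension. For $l_{p,q}$ we find it up to logarithmic factors, for all $p,q>0$. For the integer exponents left open by Dai et al., we find it up to constants: with $k$ groups of size $m$, its order is $\min\{k,\log m/\log\log m\}^{1/q-1/p-1/2}$. The proofs use a formula for the representation cost in terms of mutual information along a random path.

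## 1 Introduction

An $l_2$ penalty on the weights of a network acts as a penalty on the predictor that the network computes. For a linear network $\mathcal N$ that maps weights $w$ to a predictor $F_{\mathcal N}(w)\in\mathbb R^n$, this penalty is the *representation cost*
$$R_{\mathcal N}(\beta)=\min\{\|w\|_2^2:F_{\mathcal N}(w)=\beta\}.$$
The network *induces* a regularizer $h$ if $R_{\mathcal N}$ is a strictly increasing function of $h$.

Dai, Karzand and Srebro [5] asked which regularizers are induced by networks without shared weights. They proved that $l_p$ is induced exactly when $2/p\in\mathbb N$. For the group quasi-norm $l_{p,q}$, their Theorem 8 shows that $2/p,2/q\in\mathbb N$ is necessary, and that it is sufficient if $2/q\le2/p+1$. They left the other integer pairs open.

An obstruction to exact equality does not tell a designer how much is lost, since a large network might come very close to the desired regularizer. We therefore measure the error.

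**Definition 1.1 (Distortion).** The distortion of $\mathcal N$ with respect to a quasi-norm $h$ is
$$D(\mathcal N,h)=\sup\{h(\beta)/h(\beta'):\ \beta'\ne0,\ R_{\mathcal N}(\beta)\le R_{\mathcal N}(\beta')\}.$$
We write $D_p(n)$ for its infimum over all networks without shared weights when $h$ is $l_p$ on $\mathbb R^n$. We write $D_{p,q}(k,m)$ for the infimum when $h$ is $l_{p,q}$ with $k$ groups of size $m$.

Thus a minimizer of $R_{\mathcal N}$ over any set of predictors minimizes $h$ over that set up to the factor $D(\mathcal N,h)$. A network that induces $h$ has distortion one.

In the first part of the paper (Section 3), we express the representation cost of an arbitrary layered network through entropy. In the second part (Section 4), we use this to compute the optimal distortions. Table 1 summarizes the results, with
$$2/p=a+\theta,\qquad 2/q=b+\eta,\qquad a,b\in\mathbb Z_{\ge0},\quad\theta,\eta\in[0,1),$$
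$$\chi_p=\begin{cases}\theta(1-\theta),&p\le2,\\1-\theta,&p>2,\end{cases}\qquad \kappa=\min\{\theta,\eta\}-\theta\eta,$$
and $\chi_q$ defined from $q,\eta$ in the same way.

| Regularizer | Conditions | Squared optimal distortion | Precision |
|---|---|---|---|
| $l_p$ | $p\le2$ | $\min_{s\in[n]}\max\{s^\theta,(n/s)^{1-\theta}\}$ | exact |
| $l_p$ | $p>2$ | $n^{1-\theta}$ | exact |
| $l_{p,q}$ | $1\le a<b$ | $\max\{k^{\chi_p},m^{\chi_q}\}$ | up to logarithms |
| $l_{p,q}$ | $1\le b\le a$ | $\max\{k^{\chi_p}m^\kappa,k^\kappa m^{\chi_q}\}$ | up to logarithms |
| $l_{p,q}$ | $\min\{a,b\}=0$ | $k^{\chi_p}m^{\chi_q}$ | up to logarithms |
| $l_{2/a,2/b}$ | $a\ge1$, $b\ge a+2$ | $\min\{k,\log m/\log\log m\}^{b-a-1}$ | up to constants |

Table 1: **From Regularizer to Optimal Distortion**

**Further related works**: The closest work is [5], whose model and exact constructions we build on. Diagonal networks induce $l_{2/d}$ [6, 7]. Kolb et al. [8] obtain mixed quasi-norms from Hadamard products. They reach non-integer exponents by taking real powers of the parameters, as does [5, Appendix I], but such parameterizations are not linear networks. Ongie and Parhi [14] give a recent general account of representation costs. We know of no earlier lower bounds on distortion that hold for all architectures.

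At depth two, our entropy formula is the hypergraph form of the equivalence between two definitions of Körner's graph entropy [4, 9]. Barron and Klusowski [2] also read normalized path weights as a Markov chain, in order to sparsify networks. One of our lower bounds uses the strong functional representation lemma of Li and El Gamal [10]. Our optimal network for $l_p$ is a deep version of the network of [5] for the $k$-support norm [1], and its analysis uses the convexity argument behind the variational form of that norm [11].

## 2 Setup

A *network* is a finite directed acyclic graph whose sources are the $n$ inputs and whose only sink is the output. Each edge has its own weight. The coordinate $F_{\mathcal N}(w)_i$ is the sum, over paths $P$ from input $i$ to the output, of the product $w(P)$ of the weights on $P$. A node *sees* $i$ if it can be reached from $i$.

A network is *homogeneous of depth $d$* if all input–output paths have length $d$. It then has layers $0,\dots,d$ and weight matrices $W_1,\dots,W_d$. Rescaling the layers and applying AM–GM, as in [13], gives
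$$\|\beta\|_{\mathcal N}:=\big(R_{\mathcal N}(\beta)/d\big)^{d/2}=\min\Big\{\prod_l\|W_l\|_F:F_{\mathcal N}(w)=\beta\Big\}.$$
We call this the *gauge* of $\mathcal N$. Its unit ball consists of the predictors obtained with all $\|W_l\|_F\le1$. We use three elementary facts from [5, Theorem 36 and Lemmas 37, 39, 44, 45].

* **(F1)** The gauge is 1-homogeneous, depends only on the $|\beta_i|$, and is increasing in each of them. Also $\|\beta\|_2\le\|\beta\|_{\mathcal N}\le\|\beta\|_{2/d}$.
* **(F2)** Its restriction to a subset of the coordinates is the gauge of a subnetwork.
* **(F3)** Appending a path to the output does not change it.

**Notation:** Logarithms are natural unless marked otherwise. We use standard properties of entropy $H$, mutual information $I$ and prefix codes from [3]. For group quasi-norms, $n=km$, the inputs are pairs $i=(g,j)\in[k]\times[m]$, and $\|\beta\|_{p,q}^p=\sum_g\|\beta_g\|_q^p$. We put
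$$\alpha=2/p,\qquad\gamma=2/q,\qquad K=\log k,\qquad M=\log m.$$
For a homogeneous network, let
$$\Delta_+=\sup_{\beta\neq0}\log\frac{\|\beta\|_{\mathcal N}^2}{\|\beta\|_{p,q}^2},\qquad \Delta_-=\sup_{\beta\neq0}\log\frac{\|\beta\|_{p,q}^2}{\|\beta\|_{\mathcal N}^2},\qquad\Delta=\Delta_++\Delta_-.$$
Basis vectors show that $\Delta_\pm\ge0$. By homogeneity, the squared distortion is $e^\Delta$. The case $q=p$ covers $l_p$.

## 3 Representation cost analysis

This section gives the tools for bounding $\Delta_+$ and $\Delta_-$. Proofs are in Appendix A.

### 3.1 An entropy formula

Let $\mathcal N$ be homogeneous. For a probability distribution $\pi$ on the inputs, define
$$\Phi_{\mathcal N}(\pi)=\inf_{\|\beta\|_{\mathcal N}\le1}\ \sum_i\pi_i\log(1/\beta_i^2).$$
A *route* is a random input–output path $V=(V_0,\dots,V_d)$. We write $X=V_0$ for its input, $G$ for the group of $X$, and $I_l=I(V_{l-1};V_l)$.

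**Theorem 1.** *For every homogeneous network,*
$$\Phi_{\mathcal N}(\pi)=\min\Big\{H(X)+\sum_{l=1}^dI_l:\ V\text{ is a route with }X\sim\pi\Big\}.$$
*The minimum is attained by a Markov chain.*

We call such a chain an *optimal route*. The corresponding function for $l_{p,q}$ is
$$\Phi_{p,q}(\pi)=\alpha H(G)+\gamma H(X\mid G).$$

**Lemma 2.** *For a homogeneous network on any subset of the inputs,*
$$\Delta_-=\sup_\pi\big(\Phi_{p,q}(\pi)-\Phi_{\mathcal N}(\pi)\big),\qquad \Delta_+\ge\sup_\pi\big(\Phi_{\mathcal N}(\pi)-\Phi_{p,q}(\pi)\big).$$

### 3.2 Block networks and parallel unions

Upper bounds on $\Delta_+$ come from explicit weights. Let $\Gamma_l(i)$ be the set of nodes in layer $l$ that see $i$. A homogeneous network is a *block network* if, for all $i$ and $l$, every node of $\Gamma_{l-1}(i)$ is joined to every node of $\Gamma_l(i)$. Trees are examples.

**Lemma 3.** *In a block network, let $\nu_l$ be a measure of mass at most one on layer $l$, for $0\le l<d$. If $\beta_i^2\le\prod_{l<d}\nu_l(\Gamma_l(i))$ for all $i$, then $\|\beta\|_{\mathcal N}\le1$.*

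The *parallel union* of networks of equal depth identifies their common inputs and their outputs, and keeps their hidden nodes disjoint.

**Lemma 4.** *Let $\mathcal N$ be the parallel union of finitely many networks $\mathcal N_j$ of depth $d\ge\max\{2,\alpha,\gamma\}$, defined on subsets that cover the inputs. Then*
$$\|\beta\|_{\mathcal N}^{2/d}=\min\Big\{\sum_j\|\beta^{(j)}\|_{\mathcal N_j}^{2/d}:\sum_j\beta^{(j)}=\beta\Big\},\qquad \Delta_-(\mathcal N)\le\max_j\Delta_-(\mathcal N_j).$$

### 3.3 Non-homogeneous networks

Skip connections do not reduce the optimal distortion. The proof adapts the small-scale limit used for residual networks in [5, Theorems 4 and 12].

**Lemma 5.** *If $D(\mathcal N,h)<\infty$, then $\mathcal N$ has a homogeneous subnetwork $\mathcal N_0$ with $D(\mathcal N_0,h)\le D(\mathcal N,h)$.*

## 4 Parameterization design

### 4.1 Architecture design

#### 4.1.1 $l_p$ quasi-norms

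For $a\ge1$ and $s\in[n]$, let $\mathcal N^{a,s}$ consist of $a-1$ diagonal hidden layers, then a layer with one node for each $s$-element set of inputs, and then the output.

**Theorem 6.** *For every $n$ and every $0<p\le2$,*
$$D_p(n)^2=\min_{s\in[n]}\max\{s^\theta,(n/s)^{1-\theta}\},$$
*and $\mathcal N^{a,s}$ is optimal for a minimizing $s$. For $p>2$, $D_p(n)^2=n^{1-\theta}$. In particular, $D_p(n)^2\ge n^{\chi_p}$, and the ratio of the two sides tends to one as $n\to\infty$.*

For $1<p<2$, the optimal network has depth two and induces the $s$-support norm, so additional depth gives no improvement. For example, when $n$ is a square, $D_{4/3}(n)=n^{1/8}$, whereas $l_1$ and $l_2$ both have distortion $n^{1/4}$. The proof is in Appendix B.

#### 4.1.2 $l_{p,q}$ group quasi-norms

Define
$$Q(k,m)=\begin{cases}\max\{k^{\chi_p},\,m^{\chi_q}\},&1\le a<b,\\ \max\{k^{\chi_p}m^\kappa,\,k^\kappa m^{\chi_q}\},&1\le b\le a,\\ k^{\chi_p}m^{\chi_q},&\min\{a,b\}=0.\end{cases}$$

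**Theorem 7.** *For all $p,q\in(0,\infty)$ there is a constant $C$ such that, for all $k,m$ and $n=km$,*
$$(\log_22n)^{-C}\,Q(k,m)\le D_{p,q}(k,m)^2\le(\log_22n)^{C}\,Q(k,m).$$
*The upper bound is achieved at depth at most $\max\{a,b,1\}+1$.*

When $1\le a<b$, a randomly wired layer prevents the error within groups from compounding with the error across groups. When $1\le b\le a$ and $\kappa>0$, every architecture suffers some compounding. For example, with $k=m$, the optimal distortion is $k^{1/8+o(1)}$ for $l_{4/3,4/5}$ and $k^{1/4+o(1)}$ for $l_{4/5,4/3}$. The proof is in Appendix C.

#### 4.1.3 Integer exponents

If $2/p$ and $2/q$ are integers, then $Q=1$ and a finer analysis is needed. For $b\le a+1$, the distortion is one by [5, Theorem 8]. The next theorem covers all other integer pairs.

**Theorem 8.** *Let $p=2/a$ and $q=2/b$ with integers $a\ge1$ and $b\ge a+2$, and put $c=b-a-1$. For all $k\ge1$ and $m\ge16$,*
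$$D_{p,q}(k,m)^2=\Theta\left(\min\Big\{k,\frac{\log m}{\log\log m}\Big\}^{c}\right),$$
*with constants depending only on $a,b$. For each fixed $k$, $\lim_{m\to\infty}D_{p,q}(k,m)^2=k^c$.*

The architecture assigns a prefix code to each group and merges inputs from different groups that have the same codeword. Its distortion is governed by the number of distinct codeword lengths. The proof is in Appendix D.

### 4.2 Limitations of networks without shared weights

The theorems show that no $l_{p,q}$ beyond those constructed in [5] can be approximated within a constant factor.

**Corollary 9.** *For fixed $p,q$, exactly one of the following holds as $k\to\infty$.*

1. *$2/p,2/q\in\mathbb N$ and $2/q\le2/p+1$. Then $D_{p,q}(k,k)=1$.*
2. *$2/p,2/q\in\mathbb N$ and $2/q>2/p+1$. Then $D_{p,q}(k,k)=\Theta\big((\log k/\log\log k)^{1/q-1/p-1/2}\big)$.*
3. *One of $2/p,2/q$ is not an integer. Then $D_{p,q}(k,k)=k^{\omega+o(1)}$, where $\omega>0$ is defined by $Q(k,k)=k^{2\omega}$.*

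The first case is [5, Theorem 8], and the other two follow from Theorems 8 and 7.

## 5 Conclusion

We determined how well weight decay can approximate $l_p$ and $l_{p,q}$ regularization, over all linear architectures without shared weights. In particular, the question left open in [5] has a negative answer for every $k\ge2$ and all large $m$, and Theorem 8 gives the size of the unavoidable error.

The logarithmic factors in Theorem 7 remain undetermined for general non-integer exponents. Our networks can also be exponentially large, and it would be useful to know the best distortion at polynomial size. Finally, the entropy formula requires independent edge weights, so the lower bounds do not apply to convolutional networks.

## A Supplementary materials in Section 3: representation cost analysis

### A.1 The entropy formula

*Proof of Theorem 1.* The minimum exists by compactness. The objective depends only on the laws of consecutive pairs, so we may restrict to Markov routes. For these, $H(V\mid X)=\sum_lH(V_l\mid V_{l-1})$. Moreover,
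$$H(V_{l-1},V_l)-2H(V_l\mid V_{l-1})=I_l+H(V_{l-1})-H(V_l).$$
Since $V_d$ is constant, summing gives
$$H(X)+\sum_lI_l=\sum_lH(V_{l-1},V_l)-2H(V\mid X).\tag{1}$$
For nonnegative weights $w$ and $\beta=F_{\mathcal N}(w)$, Jensen's inequality gives
$$\mathbb E\log\beta_X\ge\mathbb E\log w(V)+H(V\mid X),\tag{2}$$
with equality if $\Pr(V=P\mid X=i)=w(P)/\beta_i$.

Given a Markov route, take $w_{uv}=\Pr(V_{l-1}=u,V_l=v)^{1/2}$. Each layer has Frobenius norm one, and $-2\mathbb E\log w(V)=\sum_lH(V_{l-1},V_l)$. By (2), $\Phi_{\mathcal N}(\pi)$ is at most the quantity in (1).

Conversely, take weights with all $\|W_l\|_F\le1$ whose predictor is nonzero on the support of $\pi$. Replacing them by their absolute values does not decrease any $|\beta_i|$, so assume they are nonnegative. Give a path $P$ starting at $i$ the probability $\pi_iw(P)/\beta_i$. This route is Markov because its law factors over consecutive pairs, and (2) is an equality for it. Gibbs' inequality gives $\mathbb E\log(1/w_{V_{l-1}V_l}^2)\ge H(V_{l-1},V_l)$. Hence $\sum_i\pi_i\log(1/\beta_i^2)$ is at least the quantity in (1). ∎

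We record some consequences. Data processing gives $I_l\ge I(X;V_l)$ for a Markov route, and $I_l\le H(V_l)$ always holds. So for an optimal route $V$ and any route $V'$ with the same input law,
$$\sum_{l=0}^dI(X;V_l)\le\Phi_{\mathcal N}(\pi)\le\sum_{l=0}^dH(V'_l).\tag{3}$$
In a tree the two bounds coincide.

Next, let $Y$ be a finitely valued random variable that determines $V_j$, and let $\pi^Y$ be the law of $X$ given $Y$. Following the conditional route up to layer $j$, and then a fixed path, gives
$$\mathbb E\,\Phi_{\mathcal N}(\pi^Y)\le H(X\mid Y)+\sum_{l=1}^jI(V_{l-1};V_l\mid Y).\tag{4}$$
For $j=d$ this holds for every such $Y$, since $V_d$ is constant.

Finally, for a Markov route and $1\le l\le j$, the chain rule gives
$$I(V_{l-1};V_l\mid V_j)=I_l-I(V_{l-1};V_j)\le I_l-I(X;V_j),\tag{5}$$
$$I(V_{l-1};V_l\mid G)=I_l-I(G;V_l).\tag{6}$$

*Proof of Lemma 2.* The vectors with $\|\beta\|_{p,q}=1$ are exactly those of the form
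$$\beta_i^2=x_g^\alpha y_i^\gamma\qquad(i\text{ in group }g),\tag{7}$$
where $x$ is a probability vector on the groups and $y$ is a probability vector on each group. By Gibbs' inequality, the infimum of $\sum_i\pi_i\log(1/\beta_i^2)$ over the $l_{p,q}$ unit ball is $\Phi_{p,q}(\pi)$. Comparing unit balls gives $-\Delta_-\le\Phi_{\mathcal N}-\Phi_{p,q}\le\Delta_+$.

For $\beta$ as in (7), put $\pi_i=x_gy_i$ and use $\beta/\|\beta\|_{\mathcal N}$ in the definition of $\Phi_{\mathcal N}$. This gives $\Phi_{\mathcal N}(\pi)\le\Phi_{p,q}(\pi)+\log\|\beta\|_{\mathcal N}^2$, which proves equality for $\Delta_-$. ∎

### A.2 Block networks and parallel unions

*Proof of Lemma 3.* Let $\nu_d$ be the unit mass on the output, and let $\Gamma(u)$ be the set of successors of a node $u$. On an edge $uv$ into layer $l$, put
$$w_{uv}=\big(\nu_{l-1}(u)\nu_l(v)/\nu_l(\Gamma(u))\big)^{1/2},$$
with $0/0=0$. Then $\|W_l\|_F\le1$.

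If $u\in\Gamma_{l-1}(i)$, then $\Gamma(u)=\Gamma_l(i)$. So a path $(i,v_1,\dots,v_d)$ has weight
$$\nu_0(i)^{1/2}\prod_{l=1}^{d-1}\frac{\nu_l(v_l)}{\nu_l(\Gamma_l(i))^{1/2}}.$$
The $v_l$ range independently over the sets $\Gamma_l(i)$. Summing gives $F_{\mathcal N}(w)_i^2=\prod_{l<d}\nu_l(\Gamma_l(i))$, and (F1) completes the proof. ∎

*Proof of Lemma 4.* The components have disjoint edge sets, so their predictors add and their squared weights add. This is the first claim.

For the second, put $r=2/d\le\min\{1,p,q\}$. Then $\|\beta\|_{p,q}^r=\big\||\beta|^r\big\|_{p/r,q/r}$ is subadditive in $\beta$, because $l_{p/r,q/r}$ is a monotone norm and $|x+y|^r\le|x|^r+|y|^r$. Apply this to a minimizing decomposition in the first claim. ∎

### A.3 Non-homogeneous networks

*Proof of Lemma 5.* Let $d_i$ be the distance from input $i$ to the output, and let $e_i$ be the $i$th basis vector. As $\lambda\downarrow0$, we have $R_{\mathcal N}(\lambda e_i)=\Theta(\lambda^{2/d_i})$. The upper bound uses one shortest path, and the lower bound uses $|F_{\mathcal N}(w)_i|=O(\|w\|_2^{d_i})$ near $w=0$.

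If $d_i<d_j$, then $R_{\mathcal N}(t\lambda e_i)\le R_{\mathcal N}(\lambda e_j)$ for each $t>0$ and all small $\lambda$, so the distortion is infinite. Hence all $d_i$ equal some $d$.

Let $\mathcal N_0$ be the union of the shortest input–output paths. Each of its edges lowers the distance to the output by one, so it is homogeneous of depth $d$. Clearly $\lambda^{-2/d}R_{\mathcal N}(\lambda\beta)\le R_{\mathcal N_0}(\beta)$. Thus, if $w_\lambda$ is optimal for $\lambda\beta$, the vectors $u_\lambda=\lambda^{-1/d}w_\lambda$ are bounded. Paths not contained in $\mathcal N_0$ have length greater than $d$, so $F_{\mathcal N_0}(u_\lambda)=\beta+O(\lambda^{1/d})$. Passing to limit points gives
$$\lambda^{-2/d}R_{\mathcal N}(\lambda\beta)\to R_{\mathcal N_0}(\beta).$$
Therefore $R_{\mathcal N_0}(\beta)<R_{\mathcal N_0}(\beta')$ implies $h(\beta)\le D(\mathcal N,h)h(\beta')$. For equal costs, replace $\beta$ by $(1-\varepsilon)\beta$ and let $\varepsilon\downarrow0$. ∎

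By Lemma 5 and (F3), in all lower bounds below we may assume that the network is homogeneous of depth greater than $\max\{a,b\}$.

## B Supplementary materials in Section 4.1.1: $l_p$ quasi-norms

*Proof of Theorem 6.* For $p>2$, (F1) applied to the all-ones vector gives $\Delta_+\ge(1-\theta)\log n$. The depth-one network, whose gauge is $l_2$, attains this. Now let $p\le2$.

**Lower bound.** Let $s$ be the largest number of inputs seen by a node of layer $a$. Route the uniform distribution on these inputs through that node along fixed paths, with a common path after the node. By (3), $\Phi_{\mathcal N}\le a\log s$ at this distribution. Lemma 2 gives $\Delta\ge\Delta_-\ge\theta\log s$.

Next take an optimal route for the uniform distribution $\pi$ on $[n]$, and put $\iota=I(X;V_a)\ge\log(n/s)$. By Lemma 2, (4) and (5),
$$\alpha(\log n-\iota)-\Delta_-\le\mathbb E\,\Phi_{\mathcal N}(\pi^{V_a})\le\Phi_{\mathcal N}(\pi)-(a+1)\iota\le\alpha\log n+\Delta_+-(a+1)\iota.$$
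Hence $\Delta\ge(1-\theta)\log(n/s)$.

**Upper bound.** In $\mathcal N^{a,s}$, (3) gives
$$\Phi_{\mathcal N}(\pi)\ge aH(X)+I(X;V_a)\ge aH(X)+\theta(H(X)-\log s).$$
So $\Delta_-\le\theta\log s$.

Let $\|\beta\|_p=1$, and put
$$x_i=|\beta_i|^p,\qquad\lambda=\min\{1,s/n^{1-\theta}\},\qquad\rho_i=\lambda x_i^\theta.$$
Then $0\le\rho_i\le1$, and $\sum_i\rho_i\le s$ by concavity. The polytope $\{z\in[0,1]^n:\sum_iz_i=s\}$ contains a point that dominates $\rho$, and its vertices are the indicators of $s$-element sets. So some distribution $\nu_a$ on these sets covers each $i$ with probability at least $\rho_i$.

Lemma 3, with $\nu_l=x$ for $l<a$, gives $\|\beta\|_{\mathcal N}^2\le1/\lambda$. Thus $e^\Delta\le s^\theta/\lambda=\max\{s^\theta,(n/s)^{1-\theta}\}$.

This maximum is at least the weighted geometric mean $n^{\theta(1-\theta)}$ of its two terms. The choice $s=\lceil n^{1-\theta}\rceil$ gives the asymptotic statement. ∎

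## C Supplementary materials in Section 4.1.2: $l_{p,q}$ group quasi-norms

### C.1 Lower bound

We use the following result [10, Theorem 1]. *For finitely valued random variables $A,B$, there is a finitely valued $Z$, independent of $A$, such that $B$ is a function of $(A,Z)$ and, with information measured in bits,*
$$I(A;Z\mid B)\le\log_2(I(A;B)+1)+4.$$
If $A$ takes at most $k$ values, this bound is at most $\varepsilon:=\log(16\log_22k)$ in natural units.

**Lemma 10.** *Suppose that $a\ge b$ or $a=0$. For every homogeneous network there are $s\in[0,K]$ and $t\in[0,M]$, with $s=0$ if $a=0$ and $t=0$ if $b=0$, such that*
$$\Delta_-\ge\theta s+\eta t,\qquad \Delta\ge(1-\theta)(K-s)+(1-\eta)(M-t)-2b\varepsilon.\tag{8}$$

*Proof.* Take an optimal route for the uniform distribution $\pi$. We will find $Y$ such that $s=H(G\mid Y)$ and $t=H(X\mid G,Y)$ satisfy
$$\mathbb E\,\Phi_{\mathcal N}(\pi^Y)\le as+bt,\tag{9}$$
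$$\mathbb E\,\Phi_{\mathcal N}(\pi^Y)\le\Phi_{\mathcal N}(\pi)-(a+1)(K-s)-(b+1)(M-t)+2b\varepsilon.\tag{10}$$
This suffices. By Lemma 2, the left sides are at least $\alpha s+\gamma t-\Delta_-$, and $\Phi_{\mathcal N}(\pi)\le\alpha K+\gamma M+\Delta_+$.

**Case $a\ge b$.** Apply the cited result to $(G,V_b)$, conditionally on each value of $V_a$. Draw the resulting $Z$ conditionally independently of the route given $(G,V_b,V_a)$, and put $Y=(V_a,Z)$. Then, for some function $f$,
$$s=H(G\mid V_a),\qquad V_b=f(G,Y),\qquad I(G;Z\mid V_a,V_b)\le\varepsilon.$$
In particular, $s=0$ if $a=0$, and $t=0$ if $b=0$.

Fix $Y=y$. Each input of group $g$ in the support of $\pi^y$ has a path to $f(g,y)$, and this node has a path to the value of $V_a$. Fixing such paths gives a route that is a function of $X$, depends only on $G$ from layer $b$ on, and is constant from layer $a$ on. By (3), $\mathbb E\,\Phi_{\mathcal N}(\pi^Y)\le b(s+t)+(a-b)s$, which is (9).

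For (10), the Markov property and the choice of $Z$ give
$$I(V_0,\dots,V_b;Y\mid V_b)=I(G;Z\mid V_a,V_b)\le\varepsilon.$$
Hence, for $j\le l\le b$,
$$I(V_j;Y\mid V_l)\le I(V_j;V_b\mid V_l)+I(V_j;Y\mid V_l,V_b)\le\varepsilon.$$
So for $1\le l\le b$ we have $I(V_{l-1};Y)\ge I(X;Y)-\varepsilon$, and
$$I(V_{l-1};V_l\mid Y)=I_l-I(V_{l-1};Y)+I(V_{l-1};Y\mid V_l)\le I_l-I(X;Y)+2\varepsilon.$$
For $b<l\le a$, the variables $Z$ and $V_l$ are independent given $(V_{l-1},V_a)$. By (5),
$$I(V_{l-1};V_l\mid Y)\le I(V_{l-1},Z;V_l\mid V_a)=I(V_{l-1};V_l\mid V_a)\le I_l-(K-s).$$
Insert these bounds into (4) with $j=a$. Since $I(X;Y)=(K-s)+(M-t)$, we obtain (10).

**Case $a=0<b$.** Take $Y=(G,V_b)$, so that $s=0$. Fixed paths through the value of $V_b$ give (9). Given $G$, the route is still Markov. So (5) and (6) give $I(V_{l-1};V_l\mid Y)\le I_l-(M-t)$ for $1\le l\le b$. Also $H(X\mid Y)=H(X)-K-(M-t)$. Now (4) with $j=b$ gives (10). ∎

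*Proof of the lower bound in Theorem 7.* If $1\le a<b$, restrict the network to a single group, and separately to one input from each group. Then (F2) and Theorem 6 give $e^\Delta\ge Q$.

If $1\le b\le a$, combine the inequalities in (8) with weights $1-u$ and $u$, using $\Delta\ge\Delta_-$. Minimizing over $s,t$ gives, for $u\in[0,1]$,
$$\Delta\ge(\min\{u,\theta\}-u\theta)K+(\min\{u,\eta\}-u\eta)M-2b\varepsilon.$$
The choices $u=\theta$ and $u=\eta$ give $\Delta\ge\log Q-2b\varepsilon$.

If $a=b=0$, (8) gives the bound directly. If $a=0<b$, apply (F1) to the indicator of one input from each group. This gives $\Delta_+\ge(1-\theta)K$, so by (8),
$$\Delta-(1-\theta)K\ge\max\{\eta t,(1-\eta)(M-t)\}-2b\varepsilon\ge\chi_qM-2b\varepsilon.$$
If $b=0<a$, the indicator of one group gives $\Delta_+\ge(1-\eta)M$. In the same way, $\Delta-(1-\eta)M\ge\max\{\theta s,(1-\theta)(K-s)\}\ge\chi_pK$. ∎

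### C.2 Upper bound

We first build a tree that represents the all-ones vector cheaply and does not underestimate any vector by much. Put $\Lambda=6\log_2(2n)$.

**Lemma 11.** *Let $a,b\ge1$, and let $k,m$ be powers of two. There is a tree $\mathcal T$ of depth $\max\{a,b\}+1$ with*
$$\|\mathbf 1\|_{\mathcal T}^2\le4k^\alpha m^\gamma,\qquad\Delta_-(\mathcal T)\le\log Q(k,m)+O(\log\Lambda).$$

*Proof.* We specify a tree by giving each $V_l$ as a function of $X=(G,J)$. By Lemma 3 with uniform measures, $\|\mathbf 1\|_{\mathcal T}^2$ is at most the product of the layer sizes.

For $s\in[0,K]$, divide $[k]$ into equal blocks whose size is the largest power of two not exceeding $e^s$. Let $G_l$ be $G$ for $l<a$, the block of $G$ for $l=a$, and constant for $l>a$. Define $J_l$ in the same way from $J$, $b$ and $t\in[0,M]$. Since entropy is nonnegative and $\theta,\eta\le1$,
$$H(G_a)\ge\theta(H(G)-s),\qquad H(J_b\mid G)\ge\eta(H(X\mid G)-t).\tag{11}$$

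**Case $a\ge b$.** Take $V_l=(G_l,J_l)$, where $s+t=z:=(1-\theta)K+(1-\eta)M$. The product of the layer sizes is at most $4k^{a+1}m^{b+1}e^{-z}=4k^\alpha m^\gamma$. Since $H(V_l)\ge H(G_l)+H(J_l\mid G)$, Lemma 2, (3) and (11) give $\Delta_-\le\theta s+\eta t$.

If $\theta\le\eta$, take $s=\min\{K,z\}$ and $t=z-s\in[0,M]$. Then $\theta s+\eta t$ equals $\chi_pK+\kappa M$ if $z\le K$, and $\kappa K+\chi_qM$ otherwise. Both are at most $\log Q$. If $\theta>\eta$, take $t=\min\{M,z\}$ and argue symmetrically.

**Case $a<b$.** Put $r=\lceil k^\theta\rceil$ and $t=(1-\eta)M$. For a map $\phi:[k]\times[m]\to[r]$, let $U=(J,\phi(G,J))$. Regard each input as the edge $(G,U)$ of a bipartite graph on $[k]$ and $[m]\times[r]$. We choose $\phi$ so that

* every vertex of $[m]\times[r]$ has degree at most $\Lambda k/r$, and
* any $A\subseteq[k]$ and $B\subseteq[m]\times[r]$ span at most $\Lambda\max\{|A|,|B|,|A||B|/r\}$ edges.

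A uniformly random $\phi$ has both properties with positive probability. A sum of independent indicators exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean [12, Theorem 4.4]. So the degree condition fails with probability at most $n2^{-\Lambda}\le1/64$. For nonempty $A,B$, the edge count has mean $|A||B|/r$, and its bound fails with probability at most $(2n)^{-3(|A|+|B|)}$. There are at most $n^{i+j}$ pairs of sizes $i,j$, so these probabilities sum to at most $1/49$.

Take $V_l=X$ for $l<a$, $V_a=U$, and $V_l=J_l$ for $l>a$. The product of the layer sizes is at most $2k^ar\,m^{b+1}e^{-t}\le4k^\alpha m^\gamma$. We have $H(U)=I(G;U)+H(X\mid G)$ and $H(J)\ge H(X\mid G)$. So (3) gives $\Phi_{p,q}-\Phi_{\mathcal T}\le\delta_1+\delta_2$, where
$$\delta_1=\theta H(G)-I(G;U),\qquad\delta_2=\eta H(X\mid G)-H(J_b).$$
The degree condition and (11) give
$$\delta_1\le\theta H(G\mid U)\le\chi_pK+\log\Lambda,\qquad\delta_2\le\chi_qM.$$

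Suppose that $G\in A$ and $U\in B$ almost surely, and put
$$\zeta=\log\Lambda+(\log|A|-H(G))+(\log|B|-H(U)).$$
The edge condition gives
$$H(X)\le\zeta+\max\{H(G),\,H(U),\,H(G)+H(U)-\log r\}.$$
Thus $H(X\mid G)\le\zeta$, or $H(G\mid U)\le\zeta$, or $I(G;U)\ge\theta K-\zeta$. In the first case $\delta_2\le\zeta$, and in the other two $\delta_1\le\zeta$. Therefore
$$\delta_1+\delta_2\le\log Q+\log\Lambda+\zeta.\tag{12}$$

For an arbitrary $\pi$, let $\mu_G,\mu_U$ be the laws of $G,U$, and put
$$Y=\big(\lfloor-\log\mu_G(G)\rfloor,\ \lfloor-\log\mu_U(U)\rfloor\big).$$
Each coordinate is a nonnegative integer with mean at most $\log n$. Comparison with a geometric distribution gives $H(Y)\le2\log(1+\log n)+2$.

Given $Y=(y_1,y_2)$, we can apply (12) with $|A|\le e^{y_1+1}$ and $|B|\le e^{y_2+1}$. The average of $\zeta$ is then at most $\log\Lambda+2+2H(Y)$. Finally, $\delta_1+\delta_2$ is a linear combination of four entropies with bounded coefficients, and conditioning on $Y$ changes each of them by at most $H(Y)$. Hence $\delta_1+\delta_2\le\log Q+O(\log\Lambda)$ at $\pi$, and Lemma 2 applies. ∎

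*Proof of the upper bound in Theorem 7.* First let $a,b\ge1$ and $d=\max\{a,b\}+1$. A *box* consists of $m'$ inputs from each of $k'$ groups, where $k'\le k$ and $m'\le m$ are powers of two. Let $\mathcal N$ be the parallel union of the trees of Lemma 11 over all boxes. Since $Q$ is nondecreasing, Lemma 4 gives $\Delta_-\le\log Q(k,m)+O(\log\Lambda)$.

Let $\|\beta\|_{p,q}=1$. Rank the groups by decreasing $l_q$ quasi-norm, and the entries of each group by decreasing magnitude. Consider the entries with group rank in $[2^u,2^{u+1})$ and within-group rank in $[2^v,2^{v+1})$. They lie in a box with $k'=2^u$ and $m'=2^v$, and their squares are at most $2^{-u\alpha-v\gamma}$. So this piece of $\beta$ has gauge at most two in the tree of that box. There are at most $(\log_22n)^2$ pieces, and Lemma 4 gives $e^{\Delta_+}\le4(\log_22n)^{2d}$.

If $\min\{a,b\}=0$, use the network for $p'=\min\{p,2\}$ and $q'=\min\{q,2\}$. One of these exponents is two, so their value of $Q$ is $k^{\chi_{p'}}m^{\chi_{q'}}$. The result follows from Hölder's inequality in the form
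$$\|\beta\|_{p,q}^2\le\|\beta\|_{p',q'}^2\le k^{\max\{1-\alpha,0\}}m^{\max\{1-\gamma,0\}}\|\beta\|_{p,q}^2.\qquad∎$$

## D Supplementary materials in Section 4.1.3: integer exponents

Throughout this section, $\alpha=a$, $\gamma=b$ and $c=b-a-1\ge1$.

### D.1 Lower bound

Let $\psi(\mu)$ be the supremum of the entropies of integer-valued variables with mean absolute value at most $\mu$. Gibbs' inequality gives $\psi(\mu)\le u\mu+\log\sum_{z\in\mathbb Z}e^{-u|z|}$ for all $u>0$. Thus $\psi$ is finite, and $\psi(\mu)\to0$ as $\mu\to0$.

**Lemma 12.** *Let $2\le r\le k$ and $B\ge2$ be integers with $B^r\le m$. Every homogeneous network satisfies*
$$\Delta\ge c\log r-(b-2)\psi(\mu),\qquad\text{where }\mu=\frac{2(b^2\log r+2)}{\log B}.$$

*Proof.* We may assume $\Delta\le c\log r$. Let $G$ be uniform on $[r]$. Given $G=g$, let $X$ be uniform on $B^g$ inputs of group $g$. Take an optimal route for this distribution $\pi$, and put $y=H(X\mid G)=\mathbb E[G]\log B$. We will show that $V_{b-2}$ nearly determines $G$.

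Suppose a node of layer $b-1$ sees $s$ inputs of one group. At the uniform distribution on these inputs, (3) gives $\Phi_{\mathcal N}\le(b-1)\log s$, while $\Phi_{p,q}=b\log s$. So $s\le e^\Delta$. It follows that, for $1\le l\le b-1$,
$$I_l\ge I(X;V_{b-1})\ge I(X;V_{b-1}\mid G)\ge y-\Delta.$$
Also $H(X)\ge y$ and $\Phi_{\mathcal N}(\pi)\le a\log r+by+\Delta$. Theorem 1 now gives
$$I_{b-1}\le y+a\log r+(b-1)\Delta.\tag{13}$$

Let $\rho(i)$ be the probability that $V_{b-1}$ sees $i$. The sum of $\rho$ over any one group is at most $e^\Delta$. Let $f(u)$ be the relative entropy of the law of $V_{b-1}$ given $V_{b-2}=u$, with respect to the law of $V_{b-1}$. If $u$ sees $i$, then so do all its successors, and hence $f(u)\ge-\log\rho(i)$. Put
$$\xi=f(V_{b-2})-G\log B+\Delta.$$
Then $\mathbb Ee^{-\xi}\le e^{-\Delta}\,\mathbb E[\rho(X)B^G]\le1$. By (13),
$$\mathbb E\xi=I_{b-1}-y+\Delta\le(a+bc)\log r\le b^2\log r.$$
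Since $|\xi|\le\xi+2e^{-\xi}$, we get $\mathbb E|\xi|\le b^2\log r+2$.

Let $\hat G$ be an integer nearest to $(f(V_{b-2})+\Delta)/\log B$, chosen as a function of $V_{b-2}$. Then $|G-\hat G|\le2|\xi|/\log B$, so
$$H(G\mid V_{b-2})\le H(G-\hat G)\le\psi(\mu).$$
By data processing, $I(G;V_l)\ge\log r-\psi(\mu)$ for $1\le l\le b-2$. Lemma 2, (4) and (6) now give
$$by-\Delta_-\le\mathbb E\,\Phi_{\mathcal N}(\pi^G)\le a\log r+by+\Delta_+-\log r-(b-2)(\log r-\psi(\mu)).$$
Rearranging proves the lemma. ∎

### D.2 Code networks

Fix a positive integer $T$ and a collection of disjoint sets of inputs, called *bundles*, each contained in one group. Each bundle carries the following data.

* It has positive integers $\sigma,\tau$, where $\sigma$ divides $\tau$ and $\sigma\tau^c=T$.
* It is divided into $\tau/\sigma$ *cells*, each with at most $\sigma$ inputs. Empty cells are allowed.
* It has a binary codeword $z$. Within a group, no bundle's codeword is a prefix of another's.

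The *code network* on the inputs in these bundles has depth $b$ and the following layers.

* Layers $1,\dots,a-1$ are diagonal.
* Layer $a$ has a node for each codeword $z$ and each choice of one cell from every bundle with codeword $z$. The node receives the inputs in the chosen cells.
* Layers $a+1,\dots,b-2$, if any, have one node for each codeword. It is joined to all nodes of the previous layer with that codeword.
* Layer $b-1$ has a node for each binary string of the maximum codeword length. It is joined to the nodes of layer $b-2$ whose codeword is a prefix of the string, and to the output.

Nodes that see no input are deleted. The result is a block network.

**Lemma 13.** *A code network has $\Delta_-\le\log T$. Suppose that at most $L$ codeword lengths occur, that $x$ is a probability vector on the groups, and that*
$$\beta_i^2\le x_g^a\,(2^{-|z|}/\tau)^b$$
*for each input $i$, where $g,z,\tau$ belong to its bundle. Then $\|\beta\|_{\mathcal N}^2\le L^c/T$.*

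*Proof.* The pair $(G,V_a)$ determines the cell of $X$. For each of the $c$ layers $a<l\le b-1$, the prefix condition shows that $(G,V_l)$ determines the bundle of $X$. By (3) and $I(X;V_l)\ge I(X;V_l\mid G)$,
$$\Phi_{\mathcal N}\ge aH(X)+(c+1)H(X\mid G)-\mathbb E\log(\sigma\tau^c)=\Phi_{p,q}-\log T.$$
Lemma 2 gives the first claim.

For the second, we apply Lemma 3. On layers $l<a$, give input $i$ the mass $x_g2^{-|z|}/\tau$. The total is at most one by Kraft's inequality. On each of the $c$ layers $a,\dots,b-2$, spread mass $2^{-|z|}/L$ uniformly over the nodes with codeword $z$. On layer $b-1$, use the uniform distribution. Any mass on deleted nodes is discarded. The product in Lemma 3 is then
$$\Big(\frac{x_g2^{-|z|}}{\tau}\Big)^a\cdot\frac\sigma\tau\cdot\Big(\frac{2^{-|z|}}L\Big)^c\cdot2^{-|z|}=\frac T{L^c}\,x_g^a\Big(\frac{2^{-|z|}}\tau\Big)^b.\qquad∎$$

### D.3 Proof of Theorem 8

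For $k=1$, a diagonal network has distortion one. Assume $k\ge2$.

**Lower bound.** Let $r$ be the largest integer with $r\le k$ and $(2r)^r\le m$. Then $r\ge2$ and $r=\Omega(\min\{k,\log m/\log\log m\})$. In Lemma 12 with $B=2r$, we have $\mu\le2b^2+4$. Hence $e^\Delta=\Omega(r^c)$.

For fixed $k$ and $m\to\infty$, take instead $r=k$ and $B=\lfloor m^{1/k}\rfloor$. Then $\mu\to0$, so $\liminf_{m\to\infty} D_{p,q}(k,m)^2\ge k^c$.

**Upper bound in terms of $k$.** By [5, Theorem 10], some network has gauge $\|\cdot\|_{2/(b-1),2/b}$. By Hölder's inequality, its squared distortion with respect to $l_{2/a,2/b}$ is at most $k^c$. This also completes the proof of the limit.

**Upper bound in terms of $m$.** Fix an integer $u\ge1$, and put
$$T=2^{c(c+1)u},\qquad L_0=(c+1)u+1,\qquad L_1=\frac{\log_2(8m)}u.$$
Write a vector with $\|\beta\|_{p,q}=1$ as $\beta_i^2=x_g^ay_i^b$, as in (7). Define the integer *level* $\ell_i$ by
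$$2^{-\ell_i}\le(y_i+1/m)/4<2^{1-\ell_i}.$$
Then $y_i\le8\cdot2^{-\ell_i}$ and $1\le\ell_i\le\log_2(8m)$. In each group, $\sum_i2^{-\ell_i}\le1/2$. We split $\beta$ into two parts according to level.

*Levels at most $L_0$.* Make each input its own bundle, with $\sigma=\tau=1$ and codeword length $\ell_i$. Kraft's inequality provides the codes. Apply Lemma 13 with $1$ in place of $T$. This network has $\Delta_-=0$, and the squared gauge of this part is at most $8^bL_0^c$.

*Levels $\ell>L_0$.* Let $j_\ell$ be the integer in $[cu,(c+1)u)$ that is congruent to $\ell$ modulo $u$. Put $\tau=2^{j_\ell}$ and $\sigma=T/\tau^c$. Both are powers of two, and $1\le\sigma\le2^{cu}\le\tau$. In each group, divide the inputs of level $\ell$ into bundles of size $\tau$, with at most one incomplete bundle. Give these bundles codeword length $\ell-j_\ell$, so that $2^{-|z|}/\tau=2^{-\ell}$.

The Kraft sum of each group is at most
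$$\frac12+\sum_{\ell\ge(c+1)u+2}2^{(c+1)u-\ell}=1,$$
where the second term accounts for incomplete bundles. So the codes exist. All lengths are positive multiples of $u$, so at most $L_1$ lengths occur. By Lemma 13, this network has $\Delta_-\le\log T$, and the squared gauge of this part is at most $8^bL_1^c/T$.

The two networks depend only on the levels $(\ell_i)$, for which there are finitely many possibilities. Take the parallel union of all of them. Lemma 4 gives
$$D_{p,q}(k,m)^2\le T\cdot2^b\cdot8^b\max\{L_0^c,L_1^c/T\}=16^b\max\{TL_0^c,L_1^c\}.$$
Choose $u=\lceil\log_2\log_2m/(2c+2)\rceil$. Then $T=O((\log m)^{c/2})$, $L_0=O(\log\log m)$ and $L_1=O(\log m/\log\log m)$. The bound is therefore $O\big((\log m/\log\log m)^c\big)$. ∎
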